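# Quaternion-based Cooperative Manipulation without Force/Torque Information: A Corrected Tracking Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the decentralized protocols, one non-adaptive and one adaptive, proposed by Verginis, Mastellaro and Dimarogonas for $N$ robotic agents that rigidly grasp an object. Their theorems assert pose tracking whenever the initial orientation error is not a half-turn. We show that both assertions are false as stated, and prove a corrected theorem for both protocols by one short argument, without Barbalat's lemma. The agents are assumed to stay away from kinematic singularities and to have bounded self-motion. All signals are then bounded, the position error vanishes, and the orientation error tends to zero or to a half-turn. A bound on the initial energy excludes the half-turn. If one factor in the orientation feedback is changed, the same proof gives tracking under the original initial condition alone. Finally, for the unchanged non-adaptive protocol with non-redundant agents in a compact nonsingular workspace, the failing initial states have measure zero.

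## 1. Introduction

Several manipulators that hold one object rigidly form a single mechanical system, which can be controlled without measuring the contact forces. Verginis et al. (2016) use this fact to design two decentralized tracking protocols of the type introduced by Slotine and Li (1987). Their Theorems 1 and 2 state that the pose error vanishes and all signals stay bounded if $e_\eta(0)\neq0$, where $e_\eta$ is the scalar part of the quaternion error.

Their proofs first establish the structure of the coupled dynamics. For each protocol, they then bound the closed-loop signals in turn, up to the second derivative of a Lyapunov function, and apply Barbalat's lemma. That lemma also underlies the related scheme of Culbertson et al. (2021). A classical alternative is to argue by square integrability (Desoer and Vidyasagar, 1975; Ortega and Spong, 1989; Tao, 1997); Farkas and Wegner (2016) compare the two approaches.

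A second issue is the set of half-turns, $e_\eta=0$. Verginis et al. (2016) discard it because it is unstable, but an unstable set can attract solutions that start outside it. Their journal paper (Verginis et al., 2020) uses a different orientation feedback and describes the earlier result as local. Global stabilization on $SO(3)$ by continuous feedback is impossible (Bhat and Bernstein, 2000), while Welde and Kumar (2024) obtain tracking from almost every state with a controller whose error dynamics are autonomous. Half-turns can also be excluded by barrier functions (Costic et al., 2001). The logarithmic barrier used below appears, for example, in Shao et al. (2021).

The two theorems cannot be proved as stated, because they are false. In their place, this paper gives:

i) one short proof of a corrected theorem for both protocols, under the regularity condition in Assumption 1. It also yields the full original conclusion when the feedback $e_\eta e_\varepsilon$ is replaced by $e_\varepsilon$ or $e_\varepsilon/e_\eta$;

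ii) counterexamples to both original statements, on an open set of initial states in the adaptive case;

iii) a proof that the non-adaptive statement fails only on a null set, for non-redundant agents in a compact nonsingular workspace.

The proof in i) does not use ii) or iii), and its ingredients are classical. The energy function is of Slotine–Li type, the integrability idea comes from the works above, and power is summed body by body as in virtual decomposition (Zhu et al., 1997). The simplification is that the derivatives computed for the energy balance already force the pose error terms to converge.

Section 2 fixes the notation and Section 3 the model. Section 4 contains the theorem and its proof, Section 5 examines the condition $e_\eta(0)\ne0$, and Section 6 concludes.

## 2. Notation and Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $[a;b]$ for a stacked column, and $S(a)b=a\times b$. The coordinate unit vectors are $\hat x,\hat y,\hat z$, and $\mathcal N=\{1,\dots,N\}$. The space $L^2$ consists of the square-integrable functions on $[0,\infty)$. Velocities are expressed in an inertial frame.

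### 2.2 Unit Quaternions

An orientation is represented by $\xi=[\eta;\varepsilon]\in S^3$, where $\eta^2+\|\varepsilon\|^2=1$. Its conjugate is $\xi^*=[\eta;-\varepsilon]$, and

$$\xi_1\otimes\xi_2=[\eta_1\eta_2-\varepsilon_1^T\varepsilon_2;\ \eta_1\varepsilon_2+\eta_2\varepsilon_1+\varepsilon_1\times\varepsilon_2].$$

A frame with angular velocity $\omega$ obeys $\dot\xi=\frac12[0;\omega]\otimes\xi$. The quaternions $\pm\xi$ describe the same orientation.

## 3. Problem Formulation

We use the model of Verginis et al. (2016), and count the object as body $0$.

### 3.1 Kinematics

The object has pose $(p_O,\xi_O)$, rotation matrix $R_O$ and velocity $v_O=[\dot p_O;\omega_O]$. Agent $i$ has joint variables $q_i$. Since the grasp is rigid, its end-effector velocity is

$$v_i=J_iv_O,\qquad J_i=\begin{bmatrix}I_3&S(p_{O/E_i})\\0&I_3\end{bmatrix},$$

where $p_{O/E_i}$, the vector from the grasping point to the center of mass, has constant length. We put $J_0=I_6$.

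**Assumption 1.** Along the motion, on any time interval on which the position and velocity of the $i$th end-effector are bounded, $(q_i,\dot q_i)$ stays in a compact set free of kinematic singularities. Revolute angles are taken modulo $2\pi$.

For an arm with six revolute joints, this is the original requirement of staying away from singularities. For a redundant agent it also requires bounded self-motion. The protocols do not control the self-motion, and the original proof uses this property implicitly when it bounds $q_i$ and $\dot q_i$. Null-space torques, if present, are taken to be smooth state feedbacks.

### 3.2 Dynamics

With input wrenches $u_i$ and contact wrenches $f_i$, $i\in\mathcal N$, the equations of motion are

$$M_i\dot v_i+C_iv_i+g_i=u_i-f_i,\qquad M_0\dot v_O+C_0v_O+g_0=\sum_{i\in\mathcal N}J_i^Tf_i .$$

The coefficients are smooth functions of the state of the corresponding body, away from singularities. As in the standard model of a single manipulator or rigid body (Siciliano et al., 2010), each $M_i$ is symmetric positive definite and each $\dot M_i-2C_i$ is skew-symmetric. The eigenvalues of $M_0$ are constant.

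For a signal $w(t)\in\mathbb R^6$, define

$$L_i(w)=J_i^T\Big(M_i\tfrac{d}{dt}(J_iw)+C_iJ_iw+g_i\Big),\qquad \sum_{i=0}^NL_i(w)=\tilde M\dot w+\tilde Cw+\tilde g .$$

Thus $\tilde M=\sum_{i=0}^N J_i^TM_iJ_i\succeq M_0$. Eliminating the contact wrenches gives the coupled dynamics

$$\tilde M\dot v_O+\tilde Cv_O+\tilde g=\sum_{i\in\mathcal N}J_i^Tu_i. \tag{1}$$

Writing $w_i=J_iw$ and summing over the bodies, we also have

$$w^T(\tilde M\dot w+\tilde Cw)=\sum_{i=0}^Nw_i^T(M_i\dot w_i+C_iw_i)=\tfrac{d}{dt}\,\tfrac12w^T\tilde Mw. \tag{2}$$

**Problem 1.** Let $(p_{\rm d},\xi_{\rm d})$ be a $C^2$ desired pose, bounded together with its first two derivatives, and let $v_{\rm d}=[\dot p_{\rm d};\omega_{\rm d}]$ be its velocity. Make the object's pose converge to it, with all closed-loop signals bounded.

## 4. Main Results

The errors are

$$e_p=p_O-p_{\rm d},\qquad e_\xi=[e_\eta;e_\varepsilon]=\xi_{\rm d}\otimes\xi_O^*,\qquad e_\omega=\omega_O-\omega_{\rm d}.$$

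From $2\dot e_\xi=[0;\omega_{\rm d}]\otimes e_\xi-e_\xi\otimes[0;\omega_O]$ we obtain

$$\dot e_\eta=\tfrac12e_\varepsilon^Te_\omega,\qquad \dot e_\varepsilon=-\tfrac12(e_\eta e_\omega+e_\varepsilon\times e_\omega)-e_\varepsilon\times\omega_{\rm d}. \tag{3}$$

Convergence of the pose means that

$$e_p\to0\quad\text{and}\quad e_\eta^2\to1. \tag{4}$$

### 4.1 Non-Adaptive and Adaptive Control Schemes

Let $e=[e_p;e_o]$, where $e_o=-e_\eta^{\sigma}e_\varepsilon$ and $\sigma\in\{1,0,-1\}$. Each choice has a potential $P\ge0$ with $P'(\eta)=-2\eta^\sigma$:

| $\sigma$ | $e_o$ | $P(e_\eta)$ | Origin of the feedback |
|---|---|---|---|
| $1$ | $-e_\eta e_\varepsilon$ | $1-e_\eta^2$ | Verginis et al. (2016) |
| $0$ | $-e_\varepsilon$ | $2(1-e_\eta)$ | used in Verginis et al. (2020) |
| $-1$ | $-e_\varepsilon/e_\eta$ | $-\ln e_\eta^2$ | barrier, see Shao et al. (2021) |

Choose positive gains $k_p,k_\varepsilon,k_{v_i},\gamma_i$ and load shares $c_i\geq0$ with $\sum_ic_i=1$. Set $K=\operatorname{diag}(k_pI_3,k_\varepsilon I_3)$, $k_v=\sum_ik_{v_i}$, and

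$$v^r=v_{\rm d}-Ke,\qquad e_v=v_O-v^r. \tag{5}$$

The dynamics are linear in the constant dynamic parameters $\theta_i$. That is, $L_i(v^r)=Y_i\theta_i$ for $i=0,\dots,N$, where the known regressor $Y_i$ depends smoothly on $v^r$, $\dot v^r$ and the state of body $i$. Agent $i$ applies

$$u_i=J_i^{-T}\big(Y_i\hat\theta_i+c_iY_0\hat\theta_0^i-c_ie-k_{v_i}e_v\big). \tag{6}$$

In the *non-adaptive scheme*, $\hat\theta_i\equiv\theta_i$ and $\hat\theta_0^i\equiv\theta_0$. In the *adaptive scheme*,

$$\dot{\hat\theta}_i=-\gamma_iY_i^Te_v,\qquad \dot{\hat\theta}{}_0^i=-c_iY_0^Te_v .$$

For $\sigma=1$ these are the two protocols of Verginis et al. (2016). Their equation (18) gives two expressions for $v^r$ that differ in a sign. We follow the second, $v_{\rm d}-Ke$, and treat the first in Remark 3.

To handle both schemes together, put

$$Y=[Y_1,\dots,Y_N,c_1Y_0,\dots,c_NY_0],\qquad \theta=[\theta_1;\dots;\theta_N;\theta_0;\dots;\theta_0].$$

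Stack the estimates likewise, and let $e_\theta=\theta-\hat\theta$ and $\Gamma=\operatorname{diag}(\gamma_1I,\dots,\gamma_NI,I,\dots,I)$. Then either $e_\theta\equiv0$ or $\dot e_\theta=\Gamma Y^Te_v$. Since $Y\theta=\tilde M\dot v^r+\tilde Cv^r+\tilde g$, substituting (6) in (1) gives

$$\tilde M\dot e_v+\tilde Ce_v=-e-k_ve_v-Ye_\theta. \tag{7}$$

### 4.2 Convergence

Define the energy

$$V=\tfrac12\|e_p\|^2+P(e_\eta)+\tfrac12e_v^T\tilde Me_v+\tfrac12e_\theta^T\Gamma^{-1}e_\theta .$$

**Theorem 1.** *Let Assumption 1 hold, and apply either scheme from any initial state, with $e_\eta(0)\ne0$ if $\sigma=-1$. Then the solution exists for all $t\ge0$, all closed-loop signals are bounded, and $e_p,e_v\to0$. Moreover:*

*(a) If $\sigma=1$, then either (4) holds or $e_\eta\to0$. The first alternative holds if $e_\eta(0)\neq0$ and $V(0)\le1$.*

*(b) If $\sigma=0$ or $\sigma=-1$, then (4) holds.*

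**Proof.** *Energy.* By (3),

$$\tfrac{d}{dt}\tfrac12\|e_p\|^2=e_p^T\dot e_p,\qquad \tfrac{d}{dt}P(e_\eta)=e_o^Te_\omega. \tag{8}$$

Since $[\dot e_p;e_\omega]=e_v-Ke$, these derivatives add up to $e^T(e_v-Ke)$. By (2) and (7), the third term of $V$ has derivative $-e_v^T(e+k_ve_v+Ye_\theta)$. The fourth has derivative $e_v^TYe_\theta$ in both schemes. Therefore

$$\dot V=-e^TKe-k_v\|e_v\|^2. \tag{9}$$

*Boundedness.* On the maximal interval of existence, $V\le V(0)$ bounds $e_p,e_v,e_\theta$, and keeps $e_\eta$ away from $0$ if $\sigma=-1$. Hence $p_O$ and $v_O=v_{\rm d}-Ke+e_v$ are bounded. By the rigid grasp and Assumption 1, the state stays in a compact subset of its domain, so the solution is global. Every other signal, including $u_i$, $f_i$, $\dot{\hat\theta}$ and $\dot e_v$, is a continuous function of the state and of the desired pose with its first two derivatives, and so is bounded.

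*Limits.* Since $V\ge0$, (9) gives $e,e_v\in L^2$. Both derivatives in (8) are thus products of $L^2$ functions, so they are integrable, and $\|e_p\|^2$ and $P(e_\eta)$ have finite limits. Hence $e_\eta^2$ has a limit, which is positive if $\sigma=-1$. The function

$$\|e\|^2=\|e_p\|^2+e_\eta^{2\sigma}(1-e_\eta^2)$$

therefore converges, and its limit is zero because it is integrable. This proves $e_p\to0$, part (b), and the alternative in (a). Likewise, $\|e_v\|^3$ has an integrable derivative, of size at most $3\|\dot e_v\|\|e_v\|^2$, so $e_v\to0$ (an argument of Tao, 1997).

Finally, let $\sigma=1$, $V(0)\le1$ and $e_\eta\to0$. Since $V\ge1-e_\eta^2$ and $V$ does not increase, $V\equiv1$. Then (9) gives $e_\eta^2(1-e_\eta^2)\equiv0$. By continuity $e_\eta$ is constant, so $e_\eta(0)=0$. ∎

**Remark 1.** The limits of the pose errors come from (8) and (9) alone. They need no bound on $\ddot V$, on the accelerations, or on $\tilde M,\tilde C,\tilde g,Y$, and no uniform continuity. They therefore hold for every solution defined on $[0,\infty)$, even without Assumption 1.

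**Remark 2.** The condition $V(0)\le1$ in (a) reads

$$e_\eta^2\ \ge\ \tfrac12\big(\|e_p\|^2+e_v^T\tilde Me_v+e_\theta^T\Gamma^{-1}e_\theta\big)\qquad\text{at }t=0 .$$

It specifies how far from zero $e_\eta(0)$ should be. Part (b) needs no energy bound, but it concerns modified protocols. The choice $\sigma=0$ can cause unwinding (Verginis et al., 2020), and for $\sigma=-1$ the feedback is large near a half-turn.

## 5. Evaluation of the Condition $e_\eta(0)\neq0$

This section concerns the original protocols, so $\sigma=1$.

### 5.1 Counterexamples

We use two standard facts about smooth autonomous systems.

- A planar saddle has a stable curve tangent to its stable eigenvector.
- An equilibrium that lies on a smooth manifold of equilibria of codimension $m$ is Lyapunov stable if its Jacobian has $m$ eigenvalues with negative real part. This is the reduction principle (Carr, 1981), since that manifold is a center manifold with trivial flow.

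**Proposition 1.** *There are a system of the form in Section 3, positive gains and a constant desired pose with the following properties.*

*(a) The non-adaptive scheme has solutions with $e_\eta(0)\ne0$, $e_\eta\to0$, and $V(0)$ arbitrarily close to $1$.*

*(b) The adaptive scheme has a nonempty open set of initial states, estimates included, for which $e_\eta(0)\ne0$ and $e_\eta\to0$.*

*Hence Theorems 1 and 2 of Verginis et al. (2016) fail as stated, and the constant $1$ in Theorem 1(a) cannot be increased.*

**Proof.** Take the idealized system

$$J_i=I_6,\quad M_i=m_iI_6,\quad C_i=0\quad(0\le i\le N),\qquad g_0=0,\quad g_i=\beta_i\,g_*\quad(i\in\mathcal N),$$

where $m_i>0$, $\sum_{i=0}^Nm_i=1$ and $\sum_{i\in\mathcal N}\beta_i=3$. Here $g_*=[0;(R_O\hat z)\times\hat z]$ is the gravity term of the pendulum potential $\hat z^TR_O\hat z$. The parameters are $\theta_0=m_0$ and $\theta_i=[m_i;\beta_i]$, with regressors $Y_0=\dot v^r$ and $Y_i=[\dot v^r,g_*]$.

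Let $p_{\rm d}=0$, $\xi_{\rm d}=[1;0]$, $k_p=1$ and $k_\varepsilon=k_v=2$. The motions below stay near the pose $p_O=0$, $R_O=R_*$, where $R_*$ is the half-turn about $\hat x$. We take each $q_i$ to be local coordinates of the pose there, so that Assumption 1 holds.

(a) Consider states with $p_O=0$, with $R_O$ a rotation by $\varphi$ about $\hat x$, and with $e_v=[0;s\hat x]$. Then $e_o=\frac12\sin\varphi\,\hat x$. These states form an invariant set, on which (5) and (7) become

$$\dot\varphi=s-\sin\varphi,\qquad \dot s=-2s-\tfrac12\sin\varphi. \tag{10}$$

At $(\pi,0)$ the Jacobian is $\left[\begin{smallmatrix}1&1\\1/2&-2\end{smallmatrix}\right]$. Its determinant is negative, so this point is a saddle, and $[0;1]$ is not an eigenvector. The stable curve therefore contains points arbitrarily near $(\pi,0)$ with $\varphi\ne\pi$. From such a point, $e_\eta=\cos(\varphi/2)$ starts nonzero and tends to zero. The initial value of $V=\sin^2(\varphi/2)+s^2/2$ is arbitrarily near $1$.

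(b) Let the object rest at $p_O=0$, turned by $\pi$ about any horizontal axis. Then $e$, $e_v$, $\dot v^r$ and $g_*$ vanish, and so does $Y$. With $\hat\theta$ arbitrary, these states form a manifold of equilibria of codimension $11$.

Linearize at the point where $R_O=R_*$, all mass estimates are exact and all $\hat\beta_i=0$. Write $R_O=\exp(S(\psi))R_*$. To first order,

$$\dot\psi=\omega_O,\qquad e_o=-\tfrac12\psi_1\hat x,\qquad Ye_\theta=3\,[0;\psi_1\hat x+\psi_2\hat y],\qquad \dot{\hat\theta}=0 .$$

Pair each component of $(e_p,\psi)$ with the corresponding component of $e_v$. The Jacobian then splits into a zero block for $\hat\theta$ and the blocks

$$\begin{bmatrix}-1&1\\-1&-2\end{bmatrix}\ \text{(three times)},\qquad \begin{bmatrix}1&1\\-5/2&-2\end{bmatrix},\qquad \begin{bmatrix}0&1\\-3&-2\end{bmatrix},\qquad \begin{bmatrix}0&1\\0&-2\end{bmatrix}.$$

The last block has eigenvalues $0$ and $-2$. The other five have negative trace and positive determinant. Thus $11$ eigenvalues have negative real part, and the equilibrium is Lyapunov stable.

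All solutions from a small open neighborhood of it keep $|e_\eta|<\frac12$, so $e_\eta\to0$ by Theorem 1(a). Removing the hypersurface $e_\eta(0)=0$ from this neighborhood gives the required set. ∎

**Remark 3.** With the other sign in the original definition of $v^r$, the first equation of (10) becomes $\dot\varphi=s+\sin\varphi$. The point $(\pi,0)$ is then asymptotically stable, so the non-adaptive claim fails under that reading too. In (b), the block of $\psi_1$ becomes $\left[\begin{smallmatrix}-1&1\\-5/2&-2\end{smallmatrix}\right]$, and the half-turn remains Lyapunov stable.

### 5.2 Almost Every Initial State

Without adaptation, failure is exceptional. The error dynamics depend on time, so we use an invariant-cone argument, with a function of the type in Chetaev (1961) applied to the difference of two solutions.

**Proposition 2.** *Consider the non-adaptive scheme under Assumption 1. Let $\Omega$ be a compact set of poses near which $\tilde M$ is a smooth function of the pose, and $\tilde C$ is a smooth function of the pose and $v_O$. This holds for non-redundant agents on fixed nonsingular branches of their inverse kinematics. For each desired trajectory, the initial states whose motion stays in $\Omega$ and violates (4) form a set of measure zero.*

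**Proof.** We use $(e_p,e_\xi,e_v)$ as the state. Fix a small $r\in(0,\frac12)$. For an integer $T\ge0$, let $B_T$ be the closed set of states at time $T$ whose motion, for all $t\ge T$, stays in $\Omega$ and satisfies $\|e_p\|,|e_\eta|,\|e_v\|\le r$. By Theorem 1, each failing motion is in $B_T$ at time $T$ for some $T$. The flow from time $0$ to time $T$ is a diffeomorphism between open sets. It therefore suffices to show that each $B_T$ is null.

Take two solutions starting in $B_T$. Let $\delta=(\delta_p,\delta_\eta,\delta_\varepsilon,\delta_v)$ be their difference, and split $\delta_v=[\delta_1;\delta_2]$ into linear and angular parts. On both solutions, $e_\omega$ and $\dot e_v$ are $O(r)$. Also, $\tilde M$ and $\tilde C$ are Lipschitz in the state, uniformly in time. Subtracting the two copies of (3), (5) and (7) gives, up to terms $O(r\|\delta\|)$,

$$\begin{aligned}
\dot\delta_p&=\delta_1-k_p\delta_p, & \dot\delta_\eta&=\tfrac12e_\varepsilon^T\delta_2+\tfrac12k_\varepsilon\delta_\eta,\\
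\dot\delta_\varepsilon&=-\tfrac12e_\varepsilon\times\delta_2-\delta_\varepsilon\times\omega_{\rm d},\quad & \tilde M\dot\delta_v+\tilde C\delta_v&=-k_v\delta_v-[\delta_p;-\delta_\eta e_\varepsilon].
\end{aligned}$$

Here $e_\varepsilon,\tilde M,\tilde C$ belong to the first solution. The implied constants do not depend on $r$, $T$, $t$ or the two solutions. Put $\kappa=k_\varepsilon k_v$ and

$$Q=\delta_\eta^2-\tfrac12\|\delta_p\|^2-\kappa\|\delta_\varepsilon\|^2-\tfrac12\delta_v^T\tilde M\delta_v .$$

Using (2), we find

$$\dot Q=k_\varepsilon\delta_\eta^2+k_p\|\delta_p\|^2+k_v\|\delta_v\|^2+\kappa\,\delta_\varepsilon^T(e_\varepsilon\times\delta_2)+O(r\|\delta\|^2).$$

Whenever $Q>0$, we have $\|\delta\|^2=O(\delta_\eta^2)$ and

$$\kappa\|\delta_\varepsilon\|\|\delta_2\|\le\sqrt\kappa\,|\delta_\eta|\,\|\delta_v\|\le\tfrac12\big(k_\varepsilon\delta_\eta^2+k_v\|\delta_v\|^2\big).$$

For small $r$, it follows that $\dot Q\ge\frac14k_\varepsilon\delta_\eta^2\ge\frac14k_\varepsilon Q$ whenever $Q>0$. Since $Q\le4r^2$ for all $t\ge T$, this forces $Q(T)\le0$.

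Now write $e_\varepsilon=\sqrt{1-e_\eta^2}\,n$ with $n\in S^2$. If two points of $B_T$ have the same $(e_p,n,e_v)$, then $\|\delta_\varepsilon\|\le2r|\delta_\eta|$, so

$$0\ge Q(T)\ge(1-4\kappa r^2)\,\delta_\eta^2 .$$

For $4\kappa r^2<1$ the two points coincide. Thus $B_T$ contains at most one value of $e_\eta$ for each $(e_p,n,e_v)$, and it is null by Fubini's theorem. ∎

## 6. Conclusion

The condition $e_\eta(0)\ne0$ does not ensure tracking under either protocol of Verginis et al. (2016). Under Assumption 1, one energy balance shows that both protocols keep all signals bounded and track the position, and that they also track the orientation when $e_\eta(0)\ne0$ and $V(0)\le1$. The same proof gives the original conclusion without an energy bound once $e_\eta e_\varepsilon$ is replaced by $e_\varepsilon$ or $e_\varepsilon/e_\eta$. For the unchanged protocols, failure is confined to a null set in the non-adaptive setting of Proposition 2, but it can occur on an open set under adaptation.

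## References

Bhat, S.P. and Bernstein, D.S. (2000). A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 39(1), 63–70.

Carr, J. (1981). *Applications of Centre Manifold Theory*. Springer.

Chetaev, N.G. (1961). *The Stability of Motion*. Pergamon Press.

Costic, B.T., Dawson, D.M., de Queiroz, M.S., and Kapila, V. (2001). Quaternion-based adaptive attitude tracking controller without velocity measurements. *Journal of Guidance, Control, and Dynamics*, 24(6), 1214–1222.

Culbertson, P., Slotine, J.-J., and Schwager, M. (2021). Decentralized adaptive control for collaborative manipulation of rigid bodies. *IEEE Transactions on Robotics*. arXiv:2005.03153.

Desoer, C.A. and Vidyasagar, M. (1975). *Feedback Systems: Input-Output Properties*. Academic Press.

Farkas, B. and Wegner, S.-A. (2016). Variations on Barbălat's lemma. *American Mathematical Monthly*. arXiv:1411.1611.

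Ortega, R. and Spong, M.W. (1989). Adaptive motion control of rigid robots: A tutorial. *Automatica*, 25(6), 877–888.

Shao, X., Hu, Q., Li, D., Shi, Y., and Yi, B. (2021). Composite adaptive control for anti-unwinding attitude maneuvers: An exponential stability result without persistent excitation. arXiv:2108.09901.

Siciliano, B., Sciavicco, L., Villani, L., and Oriolo, G. (2010). *Robotics: Modelling, Planning and Control*. Springer.

Slotine, J.-J.E. and Li, W. (1987). On the adaptive control of robot manipulators. *International Journal of Robotics Research*, 6(3), 49–59.

Tao, G. (1997). A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control*, 42(5), 698.

Verginis, C.K., Mastellaro, M., and Dimarogonas, D.V. (2016). Robust quaternion-based cooperative manipulation without force/torque information. arXiv:1610.01297.

Verginis, C.K., Mastellaro, M., and Dimarogonas, D.V. (2020). Robust cooperative manipulation without force/torque measurements: Control design and experiments. *IEEE Transactions on Control Systems Technology*. arXiv:1710.11088.

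Welde, J. and Kumar, V. (2024). Almost global asymptotic trajectory tracking for fully-actuated mechanical systems on homogeneous Riemannian manifolds. arXiv:2403.04900.

Zhu, W.-H., Xi, Y.-G., Zhang, Z.-J., Bien, Z., and De Schutter, J. (1997). Virtual decomposition based control for generalized high dimensional robotic systems with complicated structure. *IEEE Transactions on Robotics and Automation*, 13(3), 411–436.
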